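\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,left=35mm,right=35mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\renewcommand{\div}{\operatorname{div}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\epsi}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On a Mean Field Optimal Control System:\\ a Short Proof of Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of the existence theorem of Carrillo, Pimentel and Voskanyan for a nonlocal Hamilton-Jacobi and Fokker-Planck system arising in the control of aggregation-diffusion equations on the torus. The hypotheses are theirs: a $\Cc^{1,1}$ potential, a coupling that is bounded in $\Cc^2$ and Lipschitz in the density for the $L^2$ norm, an $L^2$ initial density and a $\Cc^2$ terminal cost. The proof applies Schaefer's fixed-point theorem once, to a mapping written explicitly in terms of the heat kernel, and quotes no parabolic regularity theory. A variant covers Lipschitz potentials whose gradient has bounded variation, such as Morse potentials.
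\end{abstract}

\section{Introduction}

Aggregation-diffusion equations describe large populations of animals, cells or robots that interact through a potential $W$ and are subject to noise. A planner who steers such a population with a velocity field $F$ seeks to minimize
\[
\int_0^T\!\!\int_{\td}\Big[L(x,\rho)+\frac{|F|^2}{2}\Big]\rho\,dxdt+\int_{\td}\phi_T(x)\rho(x,T)\,dx,
\]
where the density obeys $\rho_t=\div((\nabla W\star\rho)\rho+F\rho)+\Delta\rho$. Optimality conditions for problems of this kind are derived in \cite{BFY,ACFK}. Carrillo, Pimentel and Voskanyan \cite{CPV} associate with this problem the following system in $\td\times(0,T)$:
\begin{equation}\label{eq:main}
\begin{cases}
\displaystyle -\phi_t+\frac{|\nabla \phi|^2}{2}+(\nabla W\star \rho)\cdot \nabla \phi+\nabla W\star (\rho \nabla \phi)-U(x,\rho)=\Delta \phi,\\[2mm]
\rho_t=\div\left( (\nabla W\star \rho)\rho+\rho\nabla \phi\right)+\Delta\rho,\\[2mm]
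\phi(\cdot,T)=\phi_T,\qquad \rho(\cdot,0)=\rho_0.
\end{cases}
\end{equation}
Here $\star$ is convolution on $\td$, and $\nabla W\star(\rho\nabla\phi)=\sum_i\partial_iW\star(\rho\,\partial_i\phi)$. The coupling $U$ comes from the first variation of the running cost, although this structure is not needed below. Our purpose is to give a simpler proof of the main result of \cite{CPV}.

\begin{theorem}[Existence of solutions]\label{thm:main}
Let $d\ge1$ and $T>0$, and assume:
\begin{enumerate}
\item[{\bf (A1)}] $W\in\Cc^{1,1}(\td)$.
\item[{\bf (A2)}] $U:\td\times L^2(\td)\to\Rr$ and, for some $C>0$ and all $m,m'\in L^2(\td)$,
\[
\|U(\cdot,m)\|_{\Cc^2}\le C,\qquad \|U(\cdot,m)-U(\cdot,m')\|_{L^\infty}\le C\|m-m'\|_{L^2}.
\]
\item[{\bf (A3)}] $\rho_0\in L^2(\td)$ is a probability density and $\phi_T\in\Cc^2(\td)$.
\end{enumerate}
Then \eqref{eq:main} has a solution with $\phi\in\Cc^{1,2}(\td\times[0,T])$ and $\rho\in\Cc([0,T];L^2(\td))$. In particular, $\rho\in L^\infty(0,T;L^2(\td))$.
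\end{theorem}

\begin{remark}
These are the hypotheses of \cite{CPV}, where the $\Cc^2$ condition on $\phi_T$ is listed under (A2). Section \ref{sec:morse} shows that (A1) can be weakened to $\nabla W\in L^\infty\cap BV$.
\end{remark}

System \eqref{eq:main} differs from the mean field games of Lasry and Lions \cite{LL} in that its Hamiltonian depends nonlocally on $\nabla\phi$. Achdou and Lauri\`ere \cite{AL} treat such terms for smooth data, when the Hamiltonian is globally Lipschitz in the gradient or of a specific congestion type. Kobeissi \cite{Kob} treats them in mean field games of controls, by truncation and Bernstein's method. The linear growth condition in his Theorem 2.5(d) is the structure behind our gradient bound. His theorem requires a H\"older initial density, a $\Cc^{2+\beta}$ terminal cost and weak continuity in the measure, so it does not contain Theorem \ref{thm:main}.

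The only earlier proof of Theorem \ref{thm:main} known to us is that of \cite{CPV}. It iterates the solution operators of two nonlinear equations. The Fokker-Planck operator is built by an inner fixed-point argument in the Wasserstein space, with a stochastic representation and a uniqueness theorem for weak solutions. The Hamilton-Jacobi operator is estimated by the nonlinear adjoint method and by $L^p$ regularity theory. Continuity of the iteration then calls for a stability argument for each equation.

We avoid these steps by inverting only the heat operator. Every other term is treated as a source, so the fixed-point mapping is a locally Lipschitz nonlinearity followed by convolution with an integrable kernel. Its continuity and compactness follow directly from this form. The a priori bounds take two computations. An energy inequality gives both the sign and the $L^2$ bound of $\rho$. A comparison of $\phi$ with its translates, in which the quadratic term cancels, bounds $\nabla\phi$ without any bound on $\phi$ itself.

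The tools are classical, and our contribution is the way they are combined. Duhamel formulations of mean field games appear in \cite{KLY,Amb,FGL}. Comparison with translates is the simplest case of the weak Bernstein method \cite{Bar}, and testing with the negative part is Stampacchia's truncation argument.

Section \ref{sec:setup} defines the mapping and states four propositions. Section \ref{sec:fp} deals with the Fokker-Planck equation, and Section \ref{sec:hj} with the Hamilton-Jacobi equation. Section \ref{sec:proof} completes the proof of Theorem \ref{thm:main}. The extension in Section \ref{sec:morse} is not used in that proof.

\section{Setting and outline of the proof}\label{sec:setup}

Functions on $\td$ are regarded as periodic functions on $\Rr^d$. We write $Q=\td\times[0,T]$, $\|\cdot\|_q$ for the norm of $L^q(\td)$, and
\[
[\psi]=\sup_{x\ne y}\frac{|\psi(x)-\psi(y)|}{|x-y|^{1/2}}.
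\]
A function $\phi$ is in $\Cc^{1,2}(Q)$ if $\phi$, $\phi_t$, $\nabla\phi$ and $\nabla^2\phi$ are continuous on $Q$. We denote by $K$ the Lipschitz constant of $\nabla W$, and by $C_0>0$ a common bound for $|U|$, $|\nabla_xU|$ and $|\nabla\phi_T|$.

\begin{definition}[Solution]
A pair $(\phi,\rho)\in\Cc^{1,2}(Q)\times\Cc([0,T];L^2)$ solves \eqref{eq:main} if the first equation holds pointwise, the second holds in the sense of distributions, $\phi(T)=\phi_T$ and $\rho(0)=\rho_0$.
\end{definition}

Classical solutions are viscosity solutions, so such a pair is also a solution in the sense of \cite{CPV}.

Let $G(y,s)=(4\pi s)^{-d/2}e^{-|y|^2/4s}$, and define the heat semigroup and the Duhamel integral by
\[
P_s\psi=\int_{\Rr^d}G(y,s)\psi(\cdot-y)\,dy,\qquad P_0\psi=\psi,\qquad Sg(t)=\int_0^tP_s\,g(t-s)\,ds.
\]
By scaling,
\begin{equation}\label{eq:gauss}
\int_{\Rr^d}|y|^a\,|\nabla^jG(y,s)|\,dy=C_{a,j,d}\,s^{(a-j)/2}\qquad(a\ge0,\ j=1,2).
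\end{equation}

The unknown is a pair $(p,\rho)$, where $p$ stands for $\nabla\phi$, in the Banach space
\[
X=\Cc(Q;\Rr^d)\times\Cc([0,T];L^2(\td)).
\]
Given $(p,\rho)\in X$, we form the drift and the source
\begin{equation}\label{eq:vf}
v=p+\nabla W\star\rho,\qquad
f=U(\cdot,\rho)-\frac{|p|^2}{2}-(\nabla W\star\rho)\cdot p-\nabla W\star(\rho p).
\end{equation}
We then set $\Ff(p,\rho)=(\nabla\Phi,R)$, where, with $\check f(t)=f(T-t)$,
\begin{equation}\label{eq:map}
\Phi(T-t)=P_t\phi_T+S\check f(t),\qquad R(t)=P_t\rho_0+\div S(\rho v)(t).
\end{equation}
Assumptions (A1)--(A3) are in force in the following four statements.

\begin{proposition}[Compactness]\label{prop:compact}
$\Ff$ maps $X$ continuously into itself, and takes bounded sets to relatively compact sets.
\end{proposition}

To find a fixed point it then suffices to bound the solutions of $(p,\rho)=\lambda\Ff(p,\rho)$, uniformly in $\lambda\in[0,1]$. The next proposition takes care of $\rho$.

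\begin{proposition}[Sign and size of the density]\label{prop:fp}
Let $b\in\Cc(Q;\Rr^d)$ with $|b|\le V$, and let $0\le m_0\in L^2(\td)$. Suppose that $\rho\in\Cc([0,T];L^2)$ satisfies
\[
\rho(t)=P_tm_0+\div S(\rho b)(t).
\]
Then $\rho_t=\div(\rho b)+\Delta\rho$ in the sense of distributions, and
\[
\rho\ge0,\qquad \|\rho(t)\|_1=\|m_0\|_1,\qquad \|\rho(t)\|_2^2\le e^{V^2t}\|m_0\|_2^2.
\]
\end{proposition}

Two standard facts about the heat equation, which we also prove, make $\Phi$ a classical solution.

\begin{proposition}[H\"older regularity]\label{prop:reg}
Let $f\in\Cc(Q)$, and define $\Phi$ by \eqref{eq:map}. Then $\sup_t[\nabla\Phi(t)]<\infty$. If in addition $\sup_t[f(t)]<\infty$, then $\Phi\in\Cc^{1,2}(Q)$ and $-\Phi_t-\Delta\Phi=f$.
\end{proposition}

The last proposition is the bound on $p$.

\begin{proposition}[Lipschitz bound]\label{prop:lip}
Let $\lambda\in[0,1]$, and let $\rho\in\Cc([0,T];L^2)$ satisfy $\|\rho(t)\|_1\le1$ for all $t$. Suppose that $\phi\in\Cc^{1,2}(Q)$ solves
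\begin{equation}\label{eq:hj}
-\phi_t-\Delta\phi=\lambda f,\qquad\phi(T)=\lambda\phi_T,
\end{equation}
where $f$ is given by \eqref{eq:vf} with $p=\nabla\phi$. Then
\[
\|\nabla\phi(t)\|_\infty\le C_0\,e^{(2K+1)(T-t)}.
\]
\end{proposition}

\section{Estimates for the Fokker-Planck equation}\label{sec:fp}

\begin{proof}[Proof of Proposition \ref{prop:fp}]
Put $\rho_\epsi=P_\epsi\rho$ and $J_\epsi=P_\epsi(\rho b)$. As $\epsi\to0$, these converge to $\rho$ and $\rho b$ in $\Cc([0,T];L^2)$. Convolutions commute, so $\rho_\epsi(t)=P_tP_\epsi m_0+S(\div J_\epsi)(t)$. All spatial derivatives of $J_\epsi$ are continuous on $Q$, and therefore
\[
\partial_t\rho_\epsi=\div(\nabla\rho_\epsi+J_\epsi)
\]
holds classically. Letting $\epsi\to0$ gives the equation for $\rho$ and the identity $\int\rho(t)=\int m_0$.

Write $r^\pm=\max\{\pm r,0\}$. We multiply by $\pm2\rho_\epsi^\pm$ and integrate by parts:
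\begin{align*}
\frac{d}{dt}\|\rho_\epsi^\pm\|_2^2
&=-2\int_{\{\pm\rho_\epsi>0\}}\nabla\rho_\epsi\cdot(\nabla\rho_\epsi+J_\epsi)\,dx
\le\frac12\int_{\{\pm\rho_\epsi>0\}}|J_\epsi|^2\,dx\\
&\le V^2\|\rho_\epsi^\pm\|_2^2+\|J_\epsi-\rho_\epsi b\|_2^2.
\end{align*}
The last term tends to zero uniformly in $t$. By Gronwall's inequality, in the limit,
\[
\|\rho^\pm(t)\|_2^2\le e^{V^2t}\|m_0^\pm\|_2^2.
\]
The minus sign gives $\rho\ge0$, and hence $\|\rho(t)\|_1=\|m_0\|_1$. The plus sign gives the $L^2$ bound.
\end{proof}

\section{H\"older regularity and the Lipschitz bound}\label{sec:hj}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
Since $\phi_T\in\Cc^2$, the function $P_t\phi_T$ is in $\Cc^{1,2}(Q)$ and solves the heat equation. It remains to consider $Sg$ with $g=\check f$. By \eqref{eq:gauss} and $\int\nabla^2G(y,s)\,dy=0$,
\begin{align*}
[\nabla P_s\psi]&\le\big(2\|\nabla P_s\psi\|_\infty\|\nabla^2P_s\psi\|_\infty\big)^{1/2}\le Cs^{-3/4}\|\psi\|_\infty,\\
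\|\nabla^2P_s\psi\|_\infty&\le[\psi]\int_{\Rr^d}|y|^{1/2}|\nabla^2G(y,s)|\,dy\le Cs^{-3/4}[\psi].
\end{align*}
As $s^{-3/4}$ is integrable on $(0,T)$, the first line bounds $[\nabla Sg(t)]$ uniformly in $t$.

If $\sup_t[g(t)]<\infty$, the second line and dominated convergence show that
\[
\nabla^2Sg(t)=\int_0^t\nabla^2P_s\,g(t-s)\,ds
\]
exists and is continuous on $Q$. Now integrate the identity $P_{t-s}g(s)=g(s)+\int_s^t\Delta P_{\tau-s}g(s)\,d\tau$ over $s\in(0,t)$. The same bound justifies Fubini's theorem, and we obtain $Sg(t)=\int_0^t(g+\Delta Sg)(\tau)\,d\tau$. Thus $\partial_tSg=g+\Delta Sg$, which is continuous on $Q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
Let $k=2K+1$ and $N=\max_Qe^{-k(T-t)}|\nabla\phi|$, which is finite. Fix $h\in\Rr^d$ and set
\[
w(x,t)=\phi(x+h,t)-\phi(x,t).
\]
Let $M_h$ be the maximum of $e^{-k(T-t)}w$ over $Q$, attained at $(x,t)$.

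If $t=T$, then $M_h\le C_0|h|$. If $t<T$, then at this point
\[
w_t+kw\le0,\qquad\Delta w\le0,\qquad\nabla\phi(x+h,t)=\nabla\phi(x,t).
\]
By the last equality, the quadratic terms cancel in $f(x+h,t)-f(x,t)$, and $\nabla W\star\rho$ multiplies the same vector at both points. Since $\|\rho(t)\|_1\le1$, the functions $\nabla W\star\rho$ and $\nabla W\star(\rho\nabla\phi)$ are Lipschitz in $x$, with constants $K$ and $K\|\nabla\phi(t)\|_\infty$. Hence
\[
kw\le-w_t-\Delta w=\lambda\big(f(x+h,t)-f(x,t)\big)\le\big(C_0+2K\|\nabla\phi(t)\|_\infty\big)|h|,
\]
and so $kM_h\le(C_0+2KN)|h|$.

Since $N=\sup_{h\neq0}M_h/|h|$, the two cases together give
\[
N\le\max\Big\{C_0,\ \frac{C_0+2KN}{2K+1}\Big\}.
\]
Either alternative implies $N\le C_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We use the following form of the Leray-Schauder principle; see \cite[Theorem 11.3]{GT}.

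\begin{theorem*}[Schaefer's Fixed-Point Theorem]
Let $\Ff$ be a continuous mapping of a Banach space $X$ into itself that takes bounded sets to relatively compact sets. If the set
\[
\{z\in X:\ z=\lambda\Ff(z)\text{ for some }\lambda\in[0,1]\}
\]
is bounded, then $\Ff$ has a fixed point.
\end{theorem*}

\begin{proof}[Proof of Proposition \ref{prop:compact}]
By (A2) and the inequality $\|\nabla W\star m\|_\infty\le\|\nabla W\|_\infty\|m\|_2$, the mapping $(p,\rho)\mapsto(f,\rho v)$ is Lipschitz on bounded sets, from $X$ to $\Cc(Q)\times\Cc([0,T];L^2)^d$. The terms of \eqref{eq:map} containing $\phi_T$ and $\rho_0$ contribute a fixed element of $X$. So it suffices to show that $\partial_iS$ is a compact linear operator on $\Cc([0,T];E)$, for $E=\Cc(\td)$ and $E=L^2(\td)$.

For $\Gamma\in L^1(\Rr^d\times(0,T))$, extended by zero, put
\[
S_\Gamma g(x,t)=\int_0^T\!\!\int_{\Rr^d}\Gamma(x-y,t-s)g(y,s)\,dyds.
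\]
Minkowski's inequality gives $\sup_t\|S_\Gamma g(t)\|_E\le\|\Gamma\|_{L^1}\sup_t\|g(t)\|_E$. If $\Gamma\in\Cc_c^\infty(\Rr^d\times(0,T))$, then $S_\Gamma$ is bounded from $\Cc([0,T];E)$ to $\Cc^1(Q)$, so it is compact on $\Cc([0,T];E)$ by the Arzel\`a-Ascoli theorem. Such kernels are dense in $L^1$. Hence every $S_\Gamma$ is a norm limit of compact operators on $\Cc([0,T];E)$, and is itself compact. Finally, $\partial_iS=S_\Gamma$ for $\Gamma=\partial_iG$, which is integrable on $\Rr^d\times(0,T)$ by \eqref{eq:gauss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(p,\rho)=\lambda\Ff(p,\rho)$ with $\lambda\in[0,1]$. Put $\phi=\lambda\Phi$, so that $p=\nabla\phi$.

\medskip
\noindent{\bf Step 1} {\it The equations.}
Proposition \ref{prop:fp}, with $b=\lambda v$ and $m_0=\lambda\rho_0$, gives
\begin{equation}\label{eq:fp}
\rho_t=\lambda\div(\rho v)+\Delta\rho,\qquad\rho(0)=\lambda\rho_0,\qquad\|\rho(t)\|_1=\lambda\le1.
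\end{equation}
The first part of Proposition \ref{prop:reg} gives $\sup_t[p(t)]<\infty$. The functions $U(\cdot,\rho)$, $\nabla W\star\rho$ and $\nabla W\star(\rho p)$ are bounded and Lipschitz in $x$, uniformly in $t$. Hence $\sup_t[f(t)]<\infty$. By the second part of that proposition, $\phi$ is in $\Cc^{1,2}(Q)$ and solves \eqref{eq:hj}.

\medskip
\noindent{\bf Step 2} {\it The bounds.}
Proposition \ref{prop:lip} now gives $|p|\le C_0e^{(2K+1)T}$. Consequently
\[
|\lambda v|\le V:=C_0e^{(2K+1)T}+\|\nabla W\|_\infty,
\]
and Proposition \ref{prop:fp} gives $\|\rho(t)\|_2^2\le e^{V^2T}\|\rho_0\|_2^2$.

\medskip
These bounds depend only on the data. By Proposition \ref{prop:compact} and Schaefer's theorem, $\Ff$ has a fixed point. Step 1 applies to it with $\lambda=1$, in which case \eqref{eq:hj} and \eqref{eq:fp} give the system \eqref{eq:main}.
\end{proof}

\section{Potentials with a corner}\label{sec:morse}

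The Morse potentials $-C_Ae^{-|x|/l_A}+C_Re^{-|x|/l_R}$ are among the motivating examples in \cite{CPV}, but in general they have a corner at the origin and violate (A1). Restricted to $[-\frac12,\frac12]^d$ and extended periodically, they are Lipschitz and their gradient has bounded variation. The same holds for $|x|^a/a-|x|^b/b$ with $a,b\ge1$.

To cover these potentials, we let the length of the translation vary and compare with a concave barrier. This is Kruzhkov's method of an additional variable; see \cite{AC,PP} for its multidimensional forms.

\begin{proposition}
Assume {\rm (A2)} and {\rm (A3)}, and let $W$ be Lipschitz on $\td$ with $\nabla W\in BV(\td;\Rr^d)$. Then the conclusion of Theorem \ref{thm:main} holds.
\end{proposition}

\begin{proof}
The preceding proof used more than $\nabla W\in L^\infty$ in only two places. The first is the H\"older bound for the two convolutions in Step 1. Under the present assumption,
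\[
\|\nabla W(\cdot+h)-\nabla W\|_2^2\le2\|\nabla W\|_\infty\|\nabla W(\cdot+h)-\nabla W\|_1\le C|h|.
\]
Thus $[\nabla W\star m]\le C\|m\|_2$, which is all that Step 1 needs.

The second is Proposition \ref{prop:lip}, whose bound we replace as follows. Put $u(t)=\phi(T-t)$ and
\[
k=2\|\nabla W\|_\infty+1,\qquad N=\max_Qe^{-k^2t}|\nabla u|,\qquad M=C_0+1+(k-1)N.
\]
From \eqref{eq:hj} and $\|\rho(t)\|_1\le1$ we get
\begin{equation}\label{eq:ineq}
\Big|u_t-\Delta u+\frac\lambda2|\nabla u|^2\Big|<Me^{k^2t}.
\end{equation}
For a unit vector $\xi$ and $r\ge0$, define
\[
z(x,r,t)=\frac{u(x+r\xi,t)-u(x-r\xi,t)}{2},\qquad
B(r,t)=C_0r+\frac{M}{k^2}e^{k^2t}\big(1-e^{-kr}\big).
\]
We claim that $z\le B$. This holds for $r=0$, for $t=0$, and for large $r$, since $z$ is bounded. If the claim fails, $z-B$ therefore attains a positive maximum at a point with $r>0$ and $t>0$. At that point $\nabla_xz=0$, so the gradients of $u$ at $x\pm r\xi$ agree, and \eqref{eq:ineq} gives $z_t-\Delta_xz<Me^{k^2t}$. We also have $z_t\ge B_t$ and $\nabla_x^2z\le0$ there, and so
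\[
\Delta_xz\le\xi\cdot\nabla_x^2z\,\xi=z_{rr}\le B_{rr}.
\]
It follows that $z_t-\Delta_xz\ge B_t-B_{rr}=Me^{k^2t}$, a contradiction.

Divide $z\le B$ by $r$ and let $r\to0$. As $\xi$ is arbitrary, $N\le C_0+M/k$, that is, $N\le(k+1)C_0+1$. This bound depends only on the data, and Step 2 concludes as before.
\end{proof}

\end{document}
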